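# A One-Third Threshold for Output Impedance Diffusion into Homogeneous Lossy Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output inductors are often added to sources so that a lossy grid can be treated as inductive. How large must they be for every line of the Kron-reduced network to be nearly inductive? We study this question in the phasor domain, for series output impedances on a homogeneous network without shunts. Let the network have $n$ sources, algebraic connectivity $\lambda_2$, and line loss angle $\delta$. Any fixed target angle above $\delta/3$ is met by identical impedances of order $(\log n)/\lambda_2$. Any target below $\delta/3$ requires a total impedance of order at least $n^2\sigma$, where $\sigma$ is the distance of the resistance metric from that of a star. For $\sigma>0$ and resistances of either sign, the underlying bound is asymptotically exact as the target tends to zero. Finally, we maximize the network inductivity ratio in closed form for inductors on trees, and show that this ratio can underestimate the required inductance by a factor of order $n^2$.

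## I. Introduction

Sources in a power grid interact through the network seen from behind their output impedances. This network is obtained by Kron reduction [2], and its lines are commonly assumed to be nearly lossless. Their loss angles matter individually. For instance, the synchronization condition of Dörfler and Bullo [3] involves the largest one.

Lines with a common resistance to reactance ratio keep that ratio under reduction [4], and can be handled by a rotation of variables [5]. Output impedances destroy this homogeneity, and reduced lines may then have negative parameters [1], [6]. Monshizadeh, Monshizadeh, De Persis, and van der Schaft [1] introduced the network inductivity ratio $\Psi_{\rm NIR}$ to measure the effect of output impedances. They expressed it through the algebraic connectivity, proposed it as an estimate of the reduced line angles on the basis of four-node examples, and left its analytical maximization open. Later work gives exact time-domain reductions [7] and the least virtual impedance that passivates a single converter [8]. We know of no estimate of the least output impedance that makes all reduced lines nearly inductive.

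In this paper, we show that this cost has a threshold at one third of the loss angle of the bare lines, for homogeneous networks without shunts. Above the threshold, the scaling $1/\lambda_2$ of [1] suffices up to a logarithm. Below it, we prove a lower bound for arbitrary series impedances on every network that is not electrically a star. We also give a design that attains the bound for small targets. On bounded-degree expanders with equal line lengths, the required average impedance jumps from $O(\log n)$ to $\Omega(n)$ at the threshold, while $\Psi_{\rm NIR}$ predicts $O(1)$ on both sides.

Section II defines the measures, and Section III proves the upper and lower bounds. Section IV compares them with $\Psi_{\rm NIR}$, and Section V concludes.

## II. Measure Definition

Consider a connected graph with a source at each of its $n\ge2$ nodes. Line $e$ has length $\tau_e$, and $\mathcal L$ is the Laplacian with weights $1/\tau_e$. Constant current loads can first be eliminated as in [1]. All lines have impedance $z=r+jx$ per unit length, with $r>0$ and $x\ge0$. Their *loss angle* $\delta\in(0,\pi/2]$ is given by $r=|z|\sin\delta$.

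Source $i$ has a series output impedance $z_i=r_i+jx_i$. To include virtual impedances, we allow $r_i$ and $x_i$ to have either sign. With $\mathcal I$ the identity matrix, the currents and source voltages satisfy $(z\mathcal I+\mathcal L\operatorname{diag}(z_i))I=\mathcal LV_o$.

**Assumption 1.** The matrix $z\mathcal I+\mathcal L\operatorname{diag}(z_i)$ is invertible.

The Kron-reduced admittance matrix is then
$$Y=(z\mathcal I+\mathcal L\operatorname{diag}(z_i))^{-1}\mathcal L .\tag{1}$$
It is symmetric, and its kernel is spanned by $\mathbf 1$.

**Definition 1.** For $i\ne k$ with $Y_{ik}\neq0$, write the reduced line impedance as $-1/Y_{ik}=r_{ik}+jx_{ik}$. The *worst loss angle* is
$$\Phi:=\max|\arg(x_{ik}+jr_{ik})|.$$

Without output impedances, $\Phi=\delta$. The reduced network is purely inductive exactly when $\Phi=0$.

Let $\rho_{ik}=(e_i-e_k)^\top\mathcal L^+(e_i-e_k)$ be the resistance distance, which is a metric [9]. Denote its mean over distinct pairs by $\bar\rho$.

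**Definition 2.** The *star defect* of the network is
$$\sigma:=\tfrac12\min_{a\in\mathbb R^n}\max_{i\ne k}|\rho_{ik}-a_i-a_k| .\tag{2}$$

Thus $\sigma=0$ exactly when the sources see a star with legs $a_i$. This includes the uniform complete graph and all networks with at most three sources, hence Theorem 2 and Examples 1 and 3 of [1]. Additive approximations of $\rho$ were studied for another purpose in [10].

For distinct nodes $i,m,k,l$, the potential $\psi=\mathcal L^+(e_i-e_m)$ satisfies
$$|\psi_k-\psi_l|=\tfrac12|\rho_{km}+\rho_{il}-\rho_{ik}-\rho_{lm}|\le4\sigma .\tag{3}$$

It is convenient to exchange real and imaginary parts. Set $\zeta=x+jr=|z|e^{j\delta}$, $\zeta_i=x_i+jr_i$, and
$$W=(\zeta\mathcal I+\mathcal L\operatorname{diag}(\zeta_i))^{-1}\mathcal L=-j\overline Y,\qquad w_{ik}=-W_{ik}.$$
For $\varepsilon<\pi/2$, the condition $\Phi\le\varepsilon$ says that every $w_{ik}$ with $i\neq k$ lies in the convex cone
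$$\Sigma=\{te^{j\varphi}:t\ge0,\ |\varphi|\le\varepsilon\}.$$

**Definition 3.** The *excess reactance* of source $i$ is $X_i:=x_i-(x/r)r_i$.

For a pure inductor, $X_i=x_i$. In general $X_i\le|z_i|/\sin\delta$, so lower bounds on $X_i$ are also lower bounds on $|z_i|$.

Put $X=\operatorname{diag}(X_i)$ and $M=\mathcal L^++\operatorname{diag}(r_i/r)$. Since $\zeta_i=X_i+\zeta r_i/r$, we have
$$W(X+\zeta M)u=u\qquad\text{whenever }\mathbf 1^\top u=0 .\tag{4}$$

Assumption 1 holds if all $X_i\ge0$ and at most one of them vanishes, which covers every design below. Indeed, a kernel vector $u$ of $\zeta\mathcal I+\mathcal L\operatorname{diag}(\zeta_i)$ satisfies $\mathbf 1^\top u=0$ and $u^*Xu+\zeta u^*Mu=0$. As $\zeta$ is not real, $u^*Xu=0$, and so $u=0$.

## III. Calculating the Required Output Impedance

### A. Uniform Output Impedances

Targets above $\delta/3$ can be met by identical impedances that are deliberately lossy.

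**Theorem 1.** *Let $0<\eta\le2\delta/3$. Attach to every node the same impedance $z_o$, with loss angle $\delta/3$ and*
$$|z_o|\ge\frac{(2+\ln n)\,|z|}{\eta\,\lambda_2(\mathcal L)} .\tag{5}$$
*Then $\Phi\le\delta/3+\eta$.*

*Proof.* Let $s=\zeta/\zeta_o$, so that $\arg s=2\delta/3$ and $\zeta_oW=\mathcal I-s(s\mathcal I+\mathcal L)^{-1}$. Fix $i\ne k$. The heat kernel $p_t=(e^{-t\mathcal L})_{ik}$ is nonnegative and satisfies $|p_t-1/n|\le e^{-\lambda_2t}$. Splitting at the usual mixing time $T=(\ln n)/\lambda_2$ gives
$$\zeta_ow_{ik}=\int_0^\infty se^{-st}p_t\,dt=\int_0^Tse^{-st}p_t\,dt+\frac{e^{-sT}}n(1+\xi),$$
where $\xi=ns\int_T^\infty e^{-s(t-T)}(p_t-1/n)\,dt$. Hence $|\xi|\le\beta:=|s|/\lambda_2$, and $\beta(2+\ln n)\le\eta$ by (5).

The integrand on $[0,T]$ has argument in $[2\delta/3-\beta\ln n,\,2\delta/3]$. The last term has argument in $[-\beta\ln n-2\beta,\,2\beta]$. Both lie in the convex cone of arguments $[-\eta,2\delta/3]$. Dividing by $\zeta_o$ yields $-\delta/3-\eta\le\arg w_{ik}\le\delta/3$. ∎

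### B. Arbitrary Output Impedances

Suppose that $q\in\mathbb R^n$ and $h\in\mathbb R$ satisfy $\mathbf 1^\top q=1$ and $Xq=h\mathbf 1$. Define $N=(\mathcal I-\mathbf 1q^\top)M(\mathcal I-q\mathbf 1^\top)$. Then
$$W(X+\zeta N)=\mathcal I-q\mathbf 1^\top,\qquad \sigma\le\max_{i\ne k}|N_{ik}| .\tag{6}$$
The identity follows from (4) and $W\mathbf 1=0$. The inequality follows from
$$\rho_{ik}=(N_{ii}-r_i/r)+(N_{kk}-r_k/r)-2N_{ik}.$$

If all $X_i>0$, then $h=(\sum_i1/X_i)^{-1}$ is the *parallel combination* of the excess reactances, and $q_i=h/X_i$. In this case let
$$v_i=\sqrt{q_i},\qquad S=|z|X^{-1/2}NX^{-1/2},\qquad R=(\mathcal I+e^{j\delta}S)^{-1}.$$
The matrix $S$ is real and symmetric, $\|v\|=1$, $Sv=0$, and $Rv=v$. By (6), $X^{1/2}WX^{1/2}=R-vv^\top$. Therefore
$$\hat w_{ik}:=\sqrt{X_iX_k}\,w_{ik}=v_iv_k-R_{ik},\qquad S_{ik}=\frac{|z|N_{ik}}h\,v_iv_k .\tag{7}$$

We can now state the main result.

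**Theorem 2.** *Let $\sigma>0$ and $0<\varepsilon<\delta/3$. If some output impedances achieve $\Phi\le\varepsilon$, then all $X_i>0$ and*
$$\Big(\sum_{i=1}^n\frac1{X_i}\Big)^{-1}\ \ge\ c(\varepsilon)\,\frac{r\sigma}{\sin\varepsilon},\tag{8}$$
*where*
$$c(\varepsilon)=\frac{\kappa^2}{\kappa+2\sin\varepsilon/\sin^2\delta},\qquad \kappa=\frac{\sin(\delta-3\varepsilon)\sin^2(\delta-\varepsilon)}{\sin^3\delta}.$$

*Proof. Step 1: the excess reactances are positive.* Take a real $u\ne0$ with $\mathbf 1^\top u=0$, and let $f=(X+\zeta M)u$. By (4),
$$f^*u=f^*Wf=\sum_{i<k}w_{ik}|f_i-f_k|^2\in\Sigma .$$
This sum vanishes only if all its terms do, which would give $u=Wf=0$. Taking conjugates,
$$u^\top Xu+\zeta\,u^\top Mu\in\Sigma\setminus\{0\}.\tag{9}$$
Multiplying by $e^{-j\delta}$ and taking imaginary parts shows that $u^\top Xu>0$.

Suppose that $X_p\le0$ for some $p$. Taking $u=e_k-e_p$ gives $X_k>0$ for $k\ne p$. Let $q$ minimize $q^\top Xq$ subject to $\mathbf 1^\top q=1$. The minimizer exists because $X$ is positive definite on $\mathbf 1^\perp$. It satisfies $Xq=h\mathbf 1$ with $h=q^\top Xq\le X_p\le0$. Hence $q_k\le0$ for $k\neq p$.

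There is an $i\ne p$ for which $\psi_k:=N_{ki}$ is not constant over $k\ne i$. Otherwise, by symmetry, all off-diagonal entries of $N$ would coincide, and $\sigma$ would vanish. Fix such an $i$, and let $A$ and $B$ be the disjoint sets of nodes $k\ne i$ where $\psi_k$ is largest and smallest, respectively.

Put $g_k=X_i+\zeta(\psi_i-\psi_k)\neq0$. Its argument lies in $(\delta-\pi,\delta)$ and decreases as $\psi_k$ increases. Entry $(i,i)$ of (6) reads
$$\sum_{k\ne i}w_{ik}g_k=1-q_i>0 .$$
If all $\arg g_k$ exceeded $\varepsilon$, this sum would have positive imaginary part. If all were below $-\varepsilon$, it would have negative imaginary part. Thus $\arg g_k\le\varepsilon$ on $A$, and $\arg g_k\ge-\varepsilon$ on $B$.

Choose $C\in\{A,B\}$ with $p\notin C$. Summing the entries $(k,i)$ of (6) over $k\in C$ gives
$$\sum_{k\in C}q_k-\sum_{k\in C}w_{ik}g_k+\zeta\sum_{k\in C}\ \sum_{l\notin C\cup\{i\}}w_{kl}(\psi_k-\psi_l)=0 .\tag{10}$$
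If $C=A$, every nonzero term, taken with its sign, has argument in $[\delta-\varepsilon,\pi+2\varepsilon]$. If $C=B$, the negative of every nonzero term has argument in $[-2\varepsilon,\delta+\varepsilon]$. Both intervals are shorter than $\pi$, because $3\varepsilon<\delta\le\pi/2$.

Hence every term of (10) vanishes, and no reduced line leaves $C$. The indicator vector of $C$ then lies in $\ker W$, a contradiction. So all $X_i>0$, and (7) applies.

*Step 2: the eigenvalues of $R$.* We use two elementary facts. First, $\sin(\delta+t)\ge\sin(\delta-t_0)$ for $|t|\le t_0\le\delta$. Second, $2\sin\varepsilon\le\sin3\varepsilon\le\sin\delta$.

Take a real orthonormal eigenbasis $\{y_\alpha\}$ of $S$ that contains $v$, with eigenvalues $\nu_\alpha$. The eigenvalues of $R$ are $\mu_\alpha=(1+e^{j\delta}\nu_\alpha)^{-1}$, and the one belonging to $v$ is $1$. For the others, (9) with $u=X^{-1/2}y_\alpha$ gives $1/\mu_\alpha\in\Sigma$. So all the angles $\varphi_\alpha=\arg\mu_\alpha$ lie in $[-\varepsilon,\varepsilon]$.

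The imaginary parts of $e^{-j\delta}/\mu_\alpha$ and of $1/\mu_\alpha$ give
$$|\mu_\alpha|=\frac{\sin(\delta+\varphi_\alpha)}{\sin\delta}\ge\frac{\sin(\delta-\varepsilon)}{\sin\delta},\qquad|\mu_\alpha-1|=\frac{|\sin\varphi_\alpha|}{\sin\delta}\le\frac12 .\tag{11}$$
Moreover, $\mu_\alpha-\mu_{\alpha'}=e^{j\delta}\mu_\alpha\mu_{\alpha'}(\nu_{\alpha'}-\nu_\alpha)$. Hence
$$|\operatorname{Im}(\mu_\alpha-\mu_{\alpha'})|\ge\sin(\delta-2\varepsilon)\,|\mu_\alpha-\mu_{\alpha'}| .\tag{12}$$

*Step 3: the rows of $R$.* Let $E_i=\sum_{k\ne i}|R_{ik}|^2$. Every matrix $F=\sum_\alpha F_\alpha y_\alpha y_\alpha^\top$ satisfies the variance identity
$$\sum_{k\ne i}|F_{ik}|^2=\frac12\sum_{\alpha,\alpha'}(y_\alpha)_i^2(y_{\alpha'})_i^2\,|F_\alpha-F_{\alpha'}|^2 .$$
Apply it to $R$ and to $\operatorname{Im}R$. Using (12), and then (7) with $\hat w_{ik}\in\Sigma$, we obtain
$$\sin^2(\delta-2\varepsilon)\,E_i\le\sum_{k\ne i}(\operatorname{Im}R_{ik})^2\le\sin^2\varepsilon\sum_{k\ne i}|v_iv_k-R_{ik}|^2 .$$
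Since $Rv=v$, the last sum equals $E_i+q_i(1-q_i)-2q_i(1-\operatorname{Re}R_{ii})$. The entry $R_{ii}$ is a convex combination of the $\mu_\alpha$, so by (11) this is at most $E_i+2q_i$. Rearranging,
$$E_i\le\frac{2\sin^2\varepsilon}{\sin(\delta-\varepsilon)\sin(\delta-3\varepsilon)}\;v_i^2 .\tag{13}$$

*Step 4: the entries of $S$.* Fix $i\neq k$ and set
$$\xi:=e_i^\top(R-R_{ii}\mathcal I)R^{-1}(R-R_{kk}\mathcal I)e_k=R_{ik}+e^{j\delta}R_{ii}R_{kk}S_{ik}.$$
By (11) and (13),
$$|\xi|\le\|R^{-1}\|\sqrt{E_iE_k}\le\frac{2\sin^2\varepsilon}{\kappa\sin^2\delta}\,v_iv_k .$$
By (7),
$$e^{j\delta}R_{ii}R_{kk}S_{ik}=\hat w_{ik}-v_iv_k+\xi .\tag{14}$$
The number $R_{ii}R_{kk}$ is a convex combination of products $\mu_\alpha\mu_{\alpha'}$. Step 2 therefore gives, for both signs,
$$\operatorname{Im}\big(e^{j(\delta\pm\varepsilon)}R_{ii}R_{kk}\big)\ge\kappa\sin\delta .$$
Multiply (14) by $e^{-j\varepsilon}$ if $S_{ik}\ge0$, and by $-e^{j\varepsilon}$ otherwise, and take imaginary parts. In both cases the contribution of $\hat w_{ik}$ is nonpositive. Thus
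$$\kappa\sin\delta\,|S_{ik}|\le v_iv_k\sin\varepsilon\Big(1+\frac{2\sin\varepsilon}{\kappa\sin^2\delta}\Big).$$
By (7), this says $c(\varepsilon)\,r|N_{ik}|\le h\sin\varepsilon$. Maximizing over $i\neq k$ and using (6) proves (8). ∎

Theorem 2 shows that, below one third, *the output reactances must remain large even when all of them are connected in parallel.* The factor $c(\varepsilon)$ does not depend on the graph and tends to $1$ as $\varepsilon\to0$. For $\delta=80^\circ$ and $\varepsilon=5^\circ$, it exceeds $0.73$.

The next theorem gives matching designs.

**Theorem 3.** *Let $\sigma>0$, $0<\varepsilon<\pi/2$, and $\gamma=r\cot\varepsilon+7|z|$.*

*(i) For any prescribed excess reactances $X_i>0$ with $h\ge\gamma\sigma$, there are real resistances $r_i$ such that $\Phi\le\varepsilon$.*

*(ii) There are pure inductors with $\sum_ix_i\le21\gamma(n^2\sigma+n\bar\rho)$ such that $\Phi\le\varepsilon$.*

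*Proof.* Let $\beta=|z|/\gamma<1/7$. We first show that it suffices to achieve
$$|S|\le\beta(\mathcal I+vv^\top)\quad\text{entrywise}.\tag{15}$$
Under (15), $\|S\|\le2\beta<1$, and $|(S^m)_{ik}|\le(2^m-1)\beta^mv_iv_k$ for $i\ne k$. By (7),
$$\hat w_{ik}=v_iv_k-\sum_{m\ge1}(-e^{j\delta})^m(S^m)_{ik}.$$
Using $|\sin m\delta|\le m\sin\delta$ and $m(2^m-1)\le6^{m-1}$, we get
$$|\operatorname{Im}\hat w_{ik}|\le\frac{\beta\sin\delta}{1-6\beta}\,v_iv_k,\qquad\operatorname{Re}\hat w_{ik}\ge\frac{1-7\beta}{1-6\beta}\,v_iv_k .$$
The ratio of these bounds is $\tan\varepsilon$, as required.

Now let $a$ attain the minimum in (2). For $i\ne k$, put $K_{ik}=(a_i+a_k-\rho_{ik})/2$, so that $|K_{ik}|\le\sigma$.

(i) Choose the diagonal of $K$ so that $Kq=0$, and set $r_i=r(K_{ii}-a_i)$. The quadratic forms of $M$ and $K$ agree on all vectors $e_i-e_k$, and hence on $\mathbf 1^\perp$. Therefore $N=K$. Since also $|K_{ii}|q_i\le\sigma$, condition (15) follows from (7).

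(ii) Take $K_{ii}=0$ and $x_i=7\gamma(|a_i|+n\sigma)$. Then $\sigma$ and all $|a_i|q_i$ are at most $h/(7\gamma)$. The forms of $M=\mathcal L^+$ and $\operatorname{diag}(a)+K$ agree on $\mathbf 1^\perp$. Hence, for all $i,k$,
$$(N-\operatorname{diag}(a))_{ik}=-a_iq_i-a_kq_k+\sum_la_lq_l^2+(e_i-q)^\top K(e_k-q).$$
The right side has modulus at most $3h/(7\gamma)+4\sigma\le h/\gamma$. The term $\operatorname{diag}(a)$ contributes at most $\beta/7$ to $|S_{ii}|$, so (15) holds.

It remains to bound the total. The triangle inequality for $\rho$ gives $a_i\ge-3\sigma$. Averaging $a_i+a_k\le\rho_{ik}+2\sigma$ over pairs gives $\sum a_i\le n\bar\rho/2+n\sigma$. Thus $\sum|a_i|\le n\bar\rho/2+7n\sigma$. The claim follows because $\sigma>0$ forces $n\ge4$. ∎

**Corollary 1.** *Let $\sigma>0$ and $0<\varepsilon<\delta/3$. Over all output impedances with $\Phi\le\varepsilon$,*
$$c(\varepsilon)\frac{n^2r\sigma}{\sin\varepsilon}\ \le\ \inf\sum_iX_i\ \le\ (r\cot\varepsilon+7|z|)\,n^2\sigma .$$
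*In particular, for fixed $\delta$ and $\varepsilon\to0$, the infimum is $(1+O(\varepsilon))\,n^2r\sigma/\varepsilon$, uniformly over these networks. With pure inductors only, the least total reactance is $\Theta(|z|(n^2\sigma+n\bar\rho))$, with constants depending only on $\delta$ and $\varepsilon$.*

*Proof.* We have $\sum X_i\ge n^2h$, with equality for equal $X_i$. Apply Theorems 2 and 3. For pure inductors, (9) with $u=e_i-e_k$ also gives $x_i+x_k\ge(r\cot\varepsilon-x)\rho_{ik}$. Averaging over pairs supplies the term $n\bar\rho$. ∎

**Remark 1 (a stiff source).** Suppose that $\sigma>0$ and $z_p=0$ for some $p$, as for an infinite bus. By Theorem 2, $\Phi\ge\delta/3$, however large the other impedances are.

This bound is exact for every such network. Let $G$ be the inverse of $\mathcal L$ with row and column $p$ removed. It is block diagonal, with entrywise positive blocks. The corresponding submatrix of $W$ is $(\operatorname{diag}(\zeta_i)+\zeta G)^{-1}$, so $w_{ik}=0$ across blocks. If the other impedances are nonzero and scaled by a common factor tending to infinity, then
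$$w_{ip}\sim\frac1{\zeta_i},\qquad w_{ik}\sim\frac{\zeta G_{ik}}{\zeta_i\zeta_k}\quad\text{for }i\ne k\text{ in the same block}.\tag{16}$$
Choosing $\arg\zeta_i=\delta/3$ gives $\Phi\to\delta/3$.

#### 1) Case Study: Bounded Degree

Suppose that all lines have unit length, all degrees are at most $d$, and $n>2d$. Then $\sigma\ge1/(4d^2)$.

To see this, take a line $\{i,k\}$ and a third node $m$ adjacent to neither end. Let $\psi=\mathcal L^+(e_i-e_m)$. The current law at $k$ and (3) give $\psi_i-\psi_k\le4(d-1)\sigma$. By (3) again, $\psi_i-\psi_l\le4d\sigma$ for every neighbor $l$ of $i$. The current law at $i$ then gives $1\le4d^2\sigma$.

Now fix $z$ and the target, and take a family of expanders, for which $d$ and $1/\lambda_2$ are bounded [11]. Above $\delta/3$, impedances of size $O(\log n)$ suffice. Below $\delta/3$, their average size must be $\Omega(n)$. Hence the constant $1/3$ cannot be lowered in Theorem 1, and no bound of the form (8) holds above it.

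#### 2) Case Study: Radial Networks

For a tree with $n\ge3$, let $\Delta$ be the largest distance between non-leaf nodes, with $\Delta=0$ for a star. Then $\sigma=\Delta/4$.

For the lower bound, extend a path attaining $\Delta>0$ by one line at each end and apply (3). For the upper bound, let $d_i$ be the distance from node $i$ to the midpoint of that path. Every non-leaf node has $d_i\le\Delta/2$. Hence $0\le d_i+d_k-\rho_{ik}\le\Delta$ for $i\neq k$, and we take $a_i=d_i-\Delta/4$.

In particular, Theorem 2 applies to every tree other than a star.

## IV. The Worst Loss Angle and the Network Inductivity Ratio

Consider pure inductors, with $D=\operatorname{diag}(x_i)\ge0$. By [1, Theorem 3], the loss angle $\Phi_{\rm NIR}:=\pi/2-\arctan(\omega\Psi_{\rm NIR})$ suggested by the inductivity ratio at frequency $\omega$ satisfies
$$\cot\Phi_{\rm NIR}=\frac{x+\lambda_2(D\mathcal L)}r,\qquad\lambda_2(D\mathcal L)=\min_{u\ne0,\ \mathbf 1^\top u=0}\frac{u^*Du}{u^*\mathcal L^+u}.\tag{17}$$
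Zero inductances are included by continuity. The second formula holds because $D\mathcal L$ and $\mathcal L^{1/2}D\mathcal L^{1/2}$ have the same eigenvalues.

The derivation of (9) is valid for all $\varepsilon<\pi/2$, and gives $\Phi_{\rm NIR}\le\Phi$. A large inductivity ratio is therefore necessary for inductive lines. To see how far it is from sufficient, we first solve the budget problem of [1] on trees.

Root a tree at a centroid $p$, that is, a node whose branches have at most $n/2$ nodes each. Let $n_e$ be the number of nodes beyond line $e$. Let $t_i=\sum n_e\tau_e$, summed along the path from $p$ to $i$. This is the Elmore delay [12] with unit capacitances.

**Theorem 4.** *On a tree with budget $\sum_ix_i=b>0$,*
$$\max\lambda_2(D\mathcal L)=\frac b{\sum_en_e^2\tau_e},$$
*and the maximum is attained by $x_i\propto t_i$. If the tree is not a star, this allocation has $\Phi\ge\delta/3$ for every $b$, and*
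$$\Phi_{\rm NIR}\to0,\qquad\Phi\to\delta\qquad\text{as }b\to\infty .$$
*If, in addition, all branches have fewer than $n/2$ nodes, then every maximizer has $\Phi\ge\delta/3$.*

*Proof.* Let $\mathcal V_e$ be the set of nodes beyond $e$. For $\mathbf 1^\top u=0$, the Cauchy–Schwarz inequality gives
$$u^*\mathcal L^+u=\sum_e\tau_e\Big|\sum_{i\in\mathcal V_e}u_i\Big|^2\le\sum_it_i|u_i|^2 .$$
Since $\sum t_i=\sum n_e^2\tau_e$, the allocation $x_i\propto t_i$ achieves at least the stated value.

Conversely, the branch sizes together with the number $1$ sum to $n$, and none exceeds $n/2$. They are therefore the side lengths of a closed, possibly degenerate, polygon. Its directions give a complex vector $u$, constant on each branch, with all $|u_i|=1$ and $\mathbf 1^\top u=0$. For every allocation, its quotient in (17) is $b/\sum n_e^2\tau_e$.

If all branches have fewer than $n/2$ nodes, the polygon closes without the side $1$, so we may take $u_p=0$. The quotient becomes $(b-x_p)/\sum n_e^2\tau_e$, and every maximizer has $x_p=0$.

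On a tree other than a star, $x_p=0$ implies $\Phi\ge\delta/3$ by Theorem 2. This covers $x_i\propto t_i$, since $t_p=0$. Finally, some branch of such a tree contains two nodes. By (16), $\arg w_{ik}\to\delta$ within branches and $\arg w_{ip}\to0$. Hence $\Phi\to\delta$. ∎

For a star, Theorem 4 proves the proportionality to distance observed numerically in [1, Example 1]. On every other tree, this optimal allocation leaves some reduced lines with negative resistance and, in the limit, the same ratio $|r_{ik}/x_{ik}|$ as the bare lines. In contrast, identical inductors give $\Phi\to0$ by (15).

**Example 1 (a gap of order $n^2$).** Let $n\geq4$. Attach to a hub $n-3$ leaves at distance $1/n$, and one lateral consisting of two unit lines in series. Then $\sum n_e^2\tau_e<6$ and $\sigma=1/4$.

Fix $0<\varepsilon<\delta/3$. By Theorem 4, a total reactance of $6r\cot\varepsilon$ gives $\Phi_{\rm NIR}\le\varepsilon$. By Corollary 1, achieving $\Phi\le\varepsilon$ requires at least $c(\varepsilon)n^2r/(4\sin\varepsilon)$. A single shared line thus separates the two budgets by a factor of order $n^2$.

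No network with $\sigma>0$ has a gap of larger order. Indeed, by (17), $\Phi_{\rm NIR}\le\varepsilon$ requires $\sum x_i\ge(r\cot\varepsilon-x)\max\rho_{ik}$. Both $\sigma$ and $\bar\rho$ are at most $\max\rho_{ik}$, so the design of Theorem 3(ii) costs $O(n^2)$ times this amount.

## V. Conclusion

In a homogeneous network without shunts, series impedances of order $(\log n)/\lambda_2$ meet any fixed target above one third of the original loss angle. Below one third, the cost is of order at least $n^2\sigma$, and a single stiff source makes the target unreachable when $\sigma>0$. These results leave the formulas of [1] used here intact, but limit the use of $\Psi_{\rm NIR}$ as an estimate of the line angles.

The measure $\Phi$ counts weak lines as well as strong ones, and we do not claim that a large $\Phi$ causes instability. We have not determined the cost exactly at the threshold, or whether the logarithm in Theorem 1 can be removed.
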